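# Learning weakly convex sets in point clouds: the critical tolerance and the critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generic finite subset of Euclidean space no point lies between two others, so weakly convex hulls are trivial. Stadtländer, Horváth and Wrobel proposed to allow an additive tolerance $\varepsilon$ in the triangle inequality and asked whether the relaxed hulls can recover clusters. We determine how far this extension reaches for uniform random point clouds of expected size $n$ in $[0,1]^d$. The critical tolerance is $n^{-\alpha_d}$, where $\alpha_d=3(5d-3)/(7d^2-4d+1)$. Polynomially below it, the hull of a convex cluster stays close to the cluster. Polynomially above it, the hull contains almost the whole cloud. We deduce that relaxed hulls learn from a number of examples independent of $n$ if and only if $d\le 15$. For $d\ge16$ they need $n^{\beta_d+o(1)}$ examples, where $\beta_d=(d^2-16d+7)/(14d^2-8d+2)$. With polynomially fewer examples, every tolerance yields a hypothesis that is almost empty or almost everything.

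**Keywords:** concept learning • weak convexity • lower bounds • random point sets • bootstrap percolation

## 1 Introduction

A basic question about a learning rule over a finite domain is whether the number of examples it needs grows with the domain. Stadtländer, Horváth and Wrobel (2021) study the rule that returns a *weakly convex hull* of the positive examples. This hull is built by repeatedly adding all points that lie between two of its points at distance at most $\theta$. In their experiments on graphs, the number of examples needed was nearly independent of the size of the graph.

They also note that the method does nothing on Euclidean point clouds, where three points are almost never collinear. As a remedy, they propose to regard $z$ as lying between $x$ and $y$ whenever
$$\|x-z\|+\|z-y\|\le\|x-y\|+\varepsilon ,$$
and they ask whether this relaxation can be used to cluster such data.

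We answer this question for uniform random clouds of expected size $n$ in a fixed dimension $d\ge2$. The tolerance must be large enough for the hull to fill a cluster, and small enough for it to stop at the boundary. The answer is governed by the exponents
$$\alpha_d=\frac{3(5d-3)}{7d^2-4d+1},\qquad \beta_d=\frac{d-1}{2}\,\alpha_d-1=\frac{d^2-16d+7}{14d^2-8d+2}.\tag{1}$$

We first show that for $\varepsilon=n^{-\alpha}$ the hull stops at the boundary if $\alpha>\alpha_d$, and spreads through the cloud if $\alpha<\alpha_d$ (Theorem 8). One might expect the transition at $\varepsilon=n^{-2/d}$, where the region between two points becomes as wide as the spacing of the cloud. This is correct only in the plane. In higher dimensions, a cascade started by single points just outside the cluster sets in earlier.

At the critical tolerance, two typical points have about $n^{-\beta_d}$ further points between them. The exponent $\beta_d$ is negative for $d\le15$ and positive for $d\ge16$. Our main result is the resulting *lower bound* (Theorem 10). If $d\ge16$ and there are at most $n^\beta$ examples with $\beta<\beta_d$, then no hull of the examples is asymptotically better than a constant classifier. This holds simultaneously for all $\varepsilon$ and for all $\theta$ polynomially above the spacing of the cloud, so no method of choosing the parameters can help.

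The bound is tight. If $d\ge16$, then $n^\beta$ examples suffice for every $\beta>\beta_d$, and if $d\le15$, a bounded number suffices (Theorem 12 and Corollary 13).

**Outline** Section 2 discusses related work and Section 3 lists the probabilistic tools. Section 4 defines the learning setting and proves some geometric facts. We determine the critical tolerance in Section 5 and the number of examples in Section 6. Section 7 states open problems.

## 2 Related Work

Learning with weakly convex sets goes back to the $k$-convex Boolean functions of Ekin, Hammer and Kogan (2000). Stadtländer et al. (2021) extend it to metric spaces and define the relaxation studied here in their concluding section. We know of no earlier bound on its admissible tolerance or on the number of examples it needs. The closest notion is that of Bressan et al. (2021), who require clusters in a neighborhood graph to contain all nearly shortest paths. They assume this property and count the queries needed to recover the clusters, whereas we ask what a hull operator does on random data. Marc and Šubelj (2016) study the growth of geodesic hulls in networks experimentally.

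A related degeneracy is known in semi-supervised learning. Laplacian learning returns a nearly constant function if the labels are fixed and the cloud grows (Nadler, Srebro and Zhou, 2009). Calder, Slepčev and Thorpe (2020) study the label rates that prevent this. Their arguments rest on random walks and variational limits, which are not available for a closure operator.

A relaxed hull is the final state of a bootstrap percolation process on a random geometric hypergraph, and we borrow several general ideas from probabilistic combinatorics. Growth from a critical droplet is due to Aizenman and Lebowitz (1988). Confining an interface by counting paths is used by Dirr et al. (2010), and step-by-step exposure of a subcritical process by Janson et al. (2012). In Proposition 9 we replace a union bound over all closed sets by one over small fingerprints, as in the container method (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015).

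## 3 Preliminaries

Throughout, $d\ge2$ is fixed, $Q=[0,1]^d$, and $B(x,r)$ is the closed Euclidean ball. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ and all large $n$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on all parameters that are fixed as $n\to\infty$. An event holds *with high probability* (w.h.p.) if it fails with probability $o(1)$. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$.

The domain $X$ is a Poisson process of intensity $n$ on $Q$. Besides independent splitting and thinning, we use two standard facts (see Last and Penrose, 2017). The *Mecke formula* states that for measurable $f\ge0$,
$$\mathbb E\sum f\big(x_1,\dots,x_k;X\setminus\{x_1,\dots,x_k\}\big)=n^k\int_{Q^k}\mathbb E f(x_1,\dots,x_k;X)\,dx,\tag{2}$$
where the sum is over tuples of distinct points of $X$. The *Poincaré inequality* states that for bounded measurable $f$,
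$$\operatorname{Var}f(X)\le n\int_Q\mathbb E\big(f(X\cup\{x\})-f(X)\big)^2dx .$$

We often use the following consequence of (2). Suppose an event is indexed by boundedly many points of $Q$, is preserved when points are added to $X$, and holds w.o.p. uniformly in the index points. Then w.o.p. it holds for all choices of the index points from $X$ at once.

The next lemma is a form of Janson's inequality. It is derived in the Appendix.

**Lemma 1.** *Let $k\le3$, let $U_1,\dots,U_k\subseteq Q$ have pairwise positive distance, and let $G\subseteq U_1\times\dots\times U_k$ be a Borel set. Put $\mu=n^k\operatorname{vol}(G)$. Let $\Delta\ge1$ be such that every section of $G$ obtained by fixing $j$ of the $k$ points, $0<j<k$, has volume at most $\Delta/n^{k-j}$. Then*
$$\Pr[X^k\cap G=\emptyset]\le\exp\big(-\mu/(16\Delta)\big).$$

We call $n^{k-j}$ times the volume of such a section its *weight*.

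## 4 Weak Convexity in Point Clouds

For $x,y\in\mathbb R^d$ and $\varepsilon\ge0$, the *interval* between $x$ and $y$ is
$$\mathcal I_\varepsilon(x,y)=\{z\in\mathbb R^d:\|x-z\|+\|z-y\|-\|x-y\|\le\varepsilon\}.$$
We call the left side of this inequality the *excess* of $z$. Moving $z$ by $r$ changes its excess by at most $2r$.

**Definition 2** (Stadtländer et al., 2021). A set $A\subseteq X$ is *$(\theta,\varepsilon)$-convex* if $X\cap\mathcal I_\varepsilon(x,y)\subseteq A$ for all $x,y\in A$ with $\|x-y\|\le\theta$. The smallest such set containing $F\subseteq X$ is its *hull* $\rho_{\theta,\varepsilon}(F)$.

We allow $\theta=\infty$ and do not need the original restriction $\varepsilon\le\theta$. The hull is monotone in $F$, $\theta$ and $\varepsilon$.

For fixed $\theta>0$, a *$\theta$-target* is a set $T\subseteq Q$ that is a non-empty finite union of compact convex sets with non-empty interiors and pairwise distances greater than $\theta$. These sets are its *blocks*. Every point of $X$ becomes an example independently with probability $m/n$. The set $E$ of examples is therefore a Poisson process of intensity $m$, independent of $X\setminus E$. We put $E^+=E\cap T$ and $E^-=E\setminus T$. The *error* of a hypothesis $A\subseteq X$ is $|A\triangle(X\cap T)|/n$.

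### 4.1 Some Basic Properties of Intervals

Throughout the paper we write
$$p=\varepsilon^{(d-1)/2}.$$
This is the order of the volume of an interval of constant length.

**Lemma 3.** *Let $x,y,z\in\mathbb R^d$ with $z\ne x,y$. Put $a=\|x-z\|$, $b=\|y-z\|$, $u=(z-x)/a$ and $v=(y-z)/b$. Let $r>0$.*

*(i) The excess of $z$ lies between $\frac14\min(a,b)\|u-v\|^2$ and $\min(a,b)\|u-v\|^2$.*

*(ii) $\operatorname{vol}(\mathcal I_\varepsilon(x,y)\cap B(x,r))\lesssim p\,r^{(d+1)/2}$.*

*(iii) $\operatorname{vol}\{y'\in B(z,r):z\in\mathcal I_\varepsilon(x,y')\}\lesssim p\,r^d\min(a,r)^{-(d-1)/2}$.*

*(iv) If $z$ is within distance $w<\min(a,b)$ of the segment $[x,y]$, then its excess is at most $2w^2/\min(a,b)$.*

*Proof.* Since $y-x=au+bv$, we have $(a+b)^2-\|x-y\|^2=ab\|u-v\|^2$. Dividing by $a+b+\|x-y\|$, which lies in $[a+b,2(a+b)]$, gives (i).

For (ii), let $e$ be a unit vector with $y-x=\|y-x\|e$. Every $z'$ satisfies $\|z'-y\|\ge\|x-y\|-\langle z'-x,e\rangle$. Hence every $z'\in\mathcal I_\varepsilon(x,y)$ satisfies $\|z'-x\|-\langle z'-x,e\rangle\le\varepsilon$. The set in (ii) thus lies in a cylinder of length $2r$ and radius $\sqrt{2r\varepsilon}$.

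By (i), the volume in (iii) is $\lesssim\int_0^r s^{d-1}(\varepsilon/\min(a,s))^{(d-1)/2}ds$, and the integrand is increasing.

For (iv), the point $z'$ of the segment nearest to $z$ is not an endpoint. By Pythagoras, $a-\|x-z'\|\le w^2/a$ and $b-\|y-z'\|\le w^2/b$. ∎

The next lemma describes a random walk through intervals that spreads over a ball in $d$ steps.

**Lemma 4.** *Let $v=(v_0,\dots,v_d)$ be affinely independent points in the interior of $Q$, and put $o(v)=2^{-d}v_0+\sum_{j=1}^d2^{j-d-1}v_j$. Fix a sufficiently small $\sigma>0$. Given points $y_j\in B(v_j,\sigma)$, define*
$$Z_0=y_0,\qquad Z_j=(1-\tau_j)Z_{j-1}+\tau_jy_j+\zeta_j\quad(1\le j\le d),$$
*where the $\tau_j$ are uniform in $[\frac13,\frac23]$, the $\zeta_j$ are uniform in $B(0,\sigma\sqrt\varepsilon)$, and all are independent. For small $\varepsilon$ the following hold, with constants depending only on $v$ and $\sigma$.*

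*(i) $Z_j$ lies in $Q\cap\mathcal I_{\varepsilon/2}(Z_{j-1},y_j)$ and has distance at least $\sigma$ from $Z_{j-1}$ and $y_j$.*

*(ii) Given $Z_{j-1}$, the density of $Z_j$ is $\lesssim1/p$.*

*(iii) The density of $Z_d$ is $\gtrsim1$ almost everywhere on $B(o(v),\sigma)$.*

*Proof.* The point $Z_j$ is within $\sigma+d\sigma\sqrt\varepsilon$ of the convex hull of $v_0,\dots,v_j$. This hull has positive distance from $\partial Q$ and, for $j<d$, from $v_{j+1}$. Together with Lemma 3(iv), this gives (i) for small $\sigma$.

The point $Z_j-\zeta_j$ falls within $\sigma\sqrt\varepsilon$ of a given point with probability $\lesssim\sqrt\varepsilon$, and $\zeta_j$ has density $\lesssim\varepsilon^{-d/2}$. This proves (ii).

Finally, $Z_d$ is a polynomial function of $(\tau,y,\zeta)$. At $\tau=(\frac12,\dots,\frac12)$, $y=v$, $\zeta=0$ it equals $o(v)$. Its derivatives with respect to the $\tau_j$ at that point are positive multiples of the linearly independent vectors $v_j-Z_{j-1}$. By the inverse function theorem with parameters, (iii) holds conditionally on $\zeta$, uniformly in $y$ and $\zeta$. ∎

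## 5 The Critical Tolerance

In this section $\varepsilon=n^{-\alpha}$ for a fixed $\alpha>0$. We use the scales
$$\ell=\varepsilon^{1/3},\qquad h=\varepsilon^{2/3},\qquad a_*=(nh)^{-1/(d-1)}$$
and the quantity
$$\Gamma=n^2p\,h^{d+1}a_*^{-(d+1)/2}=\big(n^{3(5d-3)}\varepsilon^{7d^2-4d+1}\big)^{1/(6d-6)}.$$
Thus $\Gamma$ is a negative power of $n$ if $\alpha>\alpha_d$ and a positive power if $\alpha<\alpha_d$.

These quantities have the following meaning. An interval with endpoints in a ball protrudes from the ball by at most order $h$, which is attained at length of order $\ell$. A point at that height has about one point of $X$ beneath it and outside the ball within horizontal distance $a_*$. The number of partners in the ball with which it generates this lower point is about $\Gamma$.

We also need the inequalities
$$\frac2d\le\alpha_d\le\frac9{4d+1}\le\frac3{d+1}.\tag{3}$$
They are equivalent to $(d-2)(d+1)\ge0$, $(d-2)(d-3)\ge0$ and $d\ge2$, respectively.

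### 5.1 Below the Critical Tolerance

**Proposition 5.** *Let $\alpha>\alpha_d$ and let $B=B(o,R)$ be a fixed ball in $\mathbb R^d$. There is a constant $C$ such that w.h.p. $\rho_{\infty,\varepsilon}(X\cap B)\subseteq B(o,R+Ch)$.*

*Proof.* Translate so that $o=0$, and call $\|z\|-R$ the *height* of $z$. Let $x,y\in B(0,2R)$ and $z\in\mathcal I_\varepsilon(x,y)\setminus\{x,y\}$, with $a,b,u,v$ as in Lemma 3. Expanding $\|z-au\|^2$ and $\|z+bv\|^2$ and using Lemma 3(i) gives
$$a+b+\frac{\|z\|^2-\|x\|^2}a+\frac{\|z\|^2-\|y\|^2}b=2\langle u-v,z\rangle\lesssim\sqrt{\frac{\varepsilon}{\min(a,b)}}.\tag{4}$$

Suppose that $\|x\|,\|y\|\le r$ with $r\in[R,2R]$, and that $\|z\|=r+s$ with $s>0$. With $a'=\min(a,b)$, the left side of (4) is at least $a'+2Rs/a'$. Hence $a'\lesssim\ell$ and $s\lesssim\sqrt{a'\varepsilon}$. So $s\le C_0h$, where $C_0$ depends only on $R$.

*Extracting a chain.* Let $k$ be an integer constant, to be chosen later. Put $B'=B(0,R+(k+1)C_0h)$ and $S=B'\setminus B$. Suppose that the hull contains a point of height greater than $kC_0h$. Build the hull one point at a time, and stop at the first such point $z_k$. All points present then lie in $B'$.

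For every added point $z$, fix a pair that generated it and name its members $x,y$ as follows. If a member nearest to $z$ has norm at least $\|z\|$, call it $x$. Otherwise let $x$ be a member of larger norm. Then one of the following holds:

(a) $a\le b$;

(b) $b<a$ and $\|y\|<\|z\|$.

Moreover, $\|x\|\ge\|z\|-C_0h$ whenever $z$ has height greater than $C_0h$. Following the points $x$ backwards from $z_k$, we obtain distinct points $z_0,\dots,z_k\in X\cap S$ and points $y_1,\dots,y_k\in X\cap B'$. Each triple $(x,y,z)=(z_{i-1},y_i,z_i)$ satisfies $z\in\mathcal I_\varepsilon(x,y)$ and (a) or (b). Also, $y_i\notin\{z_i,\dots,z_k\}$, because $y_i$ was present before $z_i$ was added.

*The volume of one step.* Fix $x,z\in S$ and consider the admissible $y\in B'$.

In case (a), (4) gives $a\le b\lesssim h/a+\sqrt{\varepsilon/a}$. Hence $a\lesssim\ell$ and $b\lesssim h/a$. By Lemma 3(iii), these $y$ have volume $\lesssim p(h/a)^da^{-(d-1)/2}$.

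In case (b), (4) gives $a\lesssim h/a+\sqrt{\varepsilon/b}$. Hence $a\lesssim\ell$ or $a^2b\lesssim\varepsilon$. As $b<a$, either alternative implies $b\lesssim\min(a,\varepsilon/a^2)\le\ell$. These $y$ have volume $\lesssim p\min(a,\varepsilon/a^2)^{(d+1)/2}$.

We have $\operatorname{vol}(S\cap B(x,a))\lesssim ha^{d-1}$. Sum over dyadic values of $a\ge a_0$, where $a_0=a_*\Gamma^{1/(d+1)}$. The sum for case (a) is dominated by $a=a_0$, and the sum for case (b) by $a\asymp\ell$. For fixed $x$, the admissible pairs $(y,z)$ with $a\ge a_0$ therefore have volume
$$\lesssim p\,h^{d+1}a_0^{-(d+1)/2}+\varepsilon^d=n^{-2}\Gamma^{1/2}+\varepsilon^d.\tag{5}$$

*Counting chains.* Call step $i$ *short* if $\|z_i-z_{i-1}\|<a_0$, and *long* otherwise. Record $z_0$. At step $i$, record $z_i$, and record $y_i$ too if the step is long and $y_i$ has not yet been recorded. The recorded points are distinct. Given the earlier ones, we bound the volume available to the $j\in\{1,2\}$ points recorded in a step, multiplied by $n^j$.

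- For a short step this is $\lesssim nha_0^{d-1}=\Gamma^{(d-1)/(d+1)}$.
- For a long step with a new $y_i$ it is $\lesssim\Gamma^{1/2}+n^2\varepsilon^d$, by (5).
- For a long step in which $y_i$ is a specified earlier point, $z_i$ lies in a given interval, within distance $O(\ell)$ of an endpoint. Lemma 3(ii) gives the bound $O(n\ell^{2d-1})=O(n\varepsilon^{d/2})$.

Since $\alpha>\alpha_d\ge2/d$, all three bounds are $O(n^{-\eta})$ for some $\eta>0$ that does not depend on $k$. The types of the steps and the specified earlier points can be chosen in a bounded number of ways. By (2), a chain exists with probability $O(n^{1-\eta k})$. It remains to choose $k>1/\eta$. ∎

### 5.2 Above the Critical Tolerance

We now show that a hull containing all points of a ball contains all points of a slightly larger ball. The proof first finds one point of the hull above the boundary. It then shows that this point generates everything beneath it, on larger and larger horizontal scales.

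**Lemma 6.** *Let $3/(2d)<\alpha<\alpha_d$ and $0<R<1/4$, and put $H=R^{1/3}h/25$. Uniformly over all $o\in[2R,1-2R]^d$, w.o.p.*
$$X\cap B(o,R+H/2)\subseteq\rho_{4R,\varepsilon}(X\cap B(o,R)).$$

*Proof.* Put $B=B(o,R)$, $N=n\ell^{d+1}$ and $\Lambda=n^3\ell^{4d+1}$. By (3), there is $\eta>0$ with
$$\Gamma,\ N,\ \Lambda\ \ge n^{4d\eta}.\tag{6}$$
We have $a_*\ge h$ because $\alpha>3/(2d)$. Also, $(\ell/a_*)^{d-1}=N$, so $a_*n^\eta=o(\ell)$.

Fix a point $z^*\notin B$ within distance $H/2$ of $B$. By (2), it suffices to show that w.o.p. $z^*$ lies in the interval between two points of the hull that belong to $B(o,2R)$. All points used below lie in this ball, so the threshold $4R$ never interferes.

Choose orthonormal coordinates $(\xi,t)\in\mathbb R^{d-1}\times\mathbb R$ in which $o=(0,-R)$ and $z^*$ is on the positive $t$-axis. Then
$$B\supseteq\{(\xi,t):-R\le t\le-\|\xi\|^2/R\}.\tag{7}$$
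Let $L=R^{2/3}\ell/25$, so that $25L^2/R=H$ and $25H^2/L=\varepsilon$. Put $J=\lceil1/\eta\rceil$ and $g=H/(2\cdot5^J)$. For a small constant $c\le1/8$, define the cylinder
$$W=\{(\xi,t):\|\xi\|\le cL,\ 0\le t\le2H\}.$$

*Step 1: partners for a descending pair.* Let $h\le a\le2cL$. Let $x,z\in W$ satisfy $\|\xi_x-\xi_z\|\le3a$ and $t_x-t_z\ge g$. We construct a set $Y_a(x,z)\subseteq B$ of volume
$$\asymp V(a):=p\,h^da^{-(3d-1)/2}$$
all of whose points $y$ satisfy $z\in\mathcal I_\varepsilon(x,y)$ and $\|y-z\|\ge a$.

We have $\|x-z\|\le5a$. So the unit vector $u$ pointing from $x$ to $z$ has $t$-coordinate at most $-\psi$, where $\psi=g/(5a)\le1$. With $\varphi=\sqrt{\varepsilon/(5a)}$, let
$$Y_a(x,z)=\{z+bv:\ \|v\|=1,\ \|v-u\|\le\varphi,\ R\psi/32\le b\le R\psi/16\}.$$
By Lemma 3(i), $z\in\mathcal I_\varepsilon(x,y)$ for all $y$ in this set.

We have $\psi\gtrsim\ell/c$ and $\varphi/\psi\lesssim\sqrt c$, with constants independent of $c$. Fix $c$ so small that $\varphi\le\psi/2$, $b\psi\ge8H$ and $b\ge2cL$ always hold. Then the volume is $\asymp\psi^d\varphi^{d-1}\asymp V(a)$. Every $y=z+bv$ in the set satisfies $\|\xi_y\|\le2b$ and
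$$-R\le t_y\le2H-b\psi/2\le-b\psi/4\le-4b^2/R .$$
So $y\in B$ by (7).

*Step 2: a seed.* We claim that w.o.p. the hull contains a point of $W^+=W\cap\{t\ge H\}$. Let $e$ be a unit vector in $\mathbb R^{d-1}$ and put
$$U_\pm=\{(\xi,t):\|\xi\mp4Le\|\le L,\ -2H\le t\le-H\}.$$
These sets lie in $B$ by (7). Let $G$ be the set of triples $(x,z,y)\in U_-\times W^+\times U_+$ with $z\in\mathcal I_\varepsilon(x,y)$. Each of the three factors has volume $\asymp\ell^{d+1}$.

Take $z\in W^+$ and $x\in U_-$ with $\|\xi_x+4Le\|\le L/4$. The ray from $\xi_x$ through $\xi_z$ contains $2\xi_z-\xi_x$, which is within $L/2$ of $4Le$. Hence the points $y\in U_+$ for which $\xi_y$ is within $H$ of this ray have volume $\gtrsim LH^{d-1}\asymp\ell^{2d-1}$. For such $y$, the point $z$ is within $5H$ of $[x,y]$ and at distance at least $2L$ from $x$ and $y$. By Lemma 3(iv), $(x,z,y)\in G$.

Thus $\mu\gtrsim N^2n\ell^{2d-1}=\Lambda$ in Lemma 1. By Lemma 3(ii) and (iii), sections with two fixed points have weight $\lesssim\Lambda/N^2$. Sections with one fixed point therefore have weight $\lesssim\Lambda/N$. So we may take $\mu/\Delta\gtrsim\min(\Lambda,N)$, and the claim follows from (6).

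*Step 3: the cascade.* For $x,z\in W$, say that $x$ *reaches* $z$ if there is a sequence $x=w_0,\dots,w_r=z$ whose inner points belong to $X\cap W$ and such that, for each $i\ge1$, $w_i\in\mathcal I_\varepsilon(w_{i-1},y_i)$ for some $y_i\in X\cap B$. Put
$$a_j=\min(a_*n^{(j+1)\eta},\,2cL),\qquad g_j=5^jg .$$
We prove the following statement for $j=0,\dots,J$.

$(P_j)$ Uniformly over all fixed $x,z\in W$ with $\|\xi_x-\xi_z\|\le a_j$ and $t_x-t_z\ge g_j$, w.o.p. $x$ reaches $z$.

By (2), $(P_j)$ remains true if one or both of $x,z$ range over $X$.

Since $nha_*^{d-1}=1$, we have $nV(a_*)=\Gamma$. Hence $nV(a_0)\ge n^{-2d\eta}\Gamma$. By (6), $Y_{a_0}(x,z)$ meets $X$ w.o.p., which proves $(P_0)$.

Assume $(P_j)$, and let $x,z$ be as in $(P_{j+1})$. Define
$$U=\{w\in W:\|\xi_w-\xi_x\|\le a_j,\ g_j\le t_x-t_w\le g_j+g\},$$
$$U'=\{w\in W:\|\xi_w-\xi_z\|\le a_j,\ g_j\le t_w-t_z\le g_j+g\}.$$
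Both sets have volume $\asymp ha_j^{d-1}$. By $(P_j)$, w.o.p. $x$ reaches all of $X\cap U$, and all of $X\cap U'$ reaches $z$.

Since $g_{j+1}\ge2g_j+3g$, Step 1 applies with $a=a_{j+1}$ to all $x'\in U$ and $z'\in U'$. It therefore suffices to find one triple of points of $X$ in
$$G=\{(x',z',y):x'\in U,\ z'\in U',\ y\in Y_{a_{j+1}}(x',z')\}\subseteq U\times U'\times B .$$

Put $M=nha_j^{d-1}$, $q=nV(a_{j+1})$ and $q'=np\,a_{j+1}^{(d+1)/2}$. Then $M\ge n^\eta$ and $\mu\asymp M^2q$. Sections in which $y$ is free have weight $\lesssim Mq$. By Lemma 3(ii) and (iii), sections in which $y$ is fixed have weight $\lesssim Mq'$. So we may take
$$\mu/\Delta\gtrsim\min(M,\ M^2q,\ Mq/q').$$
Using $a_{j+1}\le n^\eta a_j$ and $a_*\le a_j\le\ell$, we obtain
$$Mq/q'\ge n^{-2d\eta}\,n(h/a_j)^{d+1}\ge n^{-2d\eta}N,$$
$$M^2q\ge n^{-2d\eta}\,n^3p\,h^{d+2}a_j^{(d-3)/2}\ge n^{-2d\eta}\min(\Gamma,\Lambda).$$
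The last inequality holds because the monotone function $a\mapsto n^3p\,h^{d+2}a^{(d-3)/2}$ equals $\Gamma$ at $a_*$ and $\Lambda$ at $\ell$. Lemma 1 and (6) now give $(P_{j+1})$.

Finally, $a_J=2cL$ because $a_*\ge1/n$, and $g_J=H/2$. By $(P_J)$, w.o.p. the seed of Step 2 reaches $z^*$. ∎

**Proposition 7.** *Let $\alpha<\alpha_d$ and $0<R<1/4$. W.o.p., every $(4R,\varepsilon)$-convex set that contains all points of $X$ in some ball $B(o,2R)\subseteq Q$ contains $X\cap[2R,1-2R]^d$.*

*Proof.* By monotonicity in $\varepsilon$ we may assume $\alpha>3/(2d)$. Take a grid of polynomial size in $[2R,1-2R]^d$ whose neighboring points have distance at most $H/2$. W.o.p. the conclusion of Lemma 6 holds at all grid points. The set contains $X\cap B(o',R)$ for a grid point $o'$ nearest to $o$, and this property passes from each grid point to its neighbors. ∎

We can now state the first of our main results.

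**Theorem 8.** *Fix $\theta,\delta,\alpha>0$ and a $\theta$-target $T$, and let $\varepsilon=n^{-\alpha}$.*

*(i) If $\alpha>\alpha_d$, then w.h.p. every point of $\rho_{\theta,\varepsilon}(X\cap T)$ is within distance $\delta$ of $T$.*

*(ii) If $\alpha<\alpha_d$, then w.h.p. $\rho_{\theta,\varepsilon}(X\cap T)\supseteq X\cap[\delta,1-\delta]^d$.*

*Proof.* For (i), decrease $\delta$ so that the $\delta$-neighborhoods of the blocks have pairwise distances greater than $\theta$. Every point outside a block $T_i$ is missed by some closed ball containing $T_i$. By compactness, there are finitely many such balls whose intersection with $Q$ lies in the $\delta$-neighborhood of $T_i$, even after their radii are increased slightly. By Proposition 5, w.h.p. $\rho_{\infty,\varepsilon}(X\cap T_i)$ lies in this neighborhood for every $i$. The union of these hulls is then $(\theta,\varepsilon)$-convex.

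For (ii), apply Proposition 7 with a sufficiently small $R$. ∎

## 6 The Number of Training Examples

### 6.1 The Lower Bound

Proposition 7 concerns sets that contain *all* points of a ball. For the lower bound we must also exclude hulls that contain only a positive fraction of a cluster. The next result does this for all relaxed convex sets at once.

**Proposition 9.** *Let $\varepsilon$ be such that $np=n^{-\beta}$, where $0<\beta<1/4$ is fixed. For all $\delta,K>0$ there is $r>0$ such that the following holds with probability $1-O(n^{-K})$. Every $(\infty,\varepsilon)$-convex set $A$ with $|A|\ge\delta n$ contains all points of $X$ in some ball of radius $r$ contained in $Q$.*

*Proof.* Let $k=\lceil n^{3/4}\rceil$, so that $k\log n=o(n^2p)$. Let $\mathcal Z$ be an $(\varepsilon/16)$-net of $Q$ of polynomial size. Given $A$, let $U$ be the set of all $z\in Q$ for which there are $k$ disjoint pairs $\{x,y\}\subseteq A$ with $z\in\mathcal I_{3\varepsilon/4}(x,y)$. The set $U$ is closed and $X\cap U\subseteq A$. We show that $U$ contains a ball. The probabilistic events used below do not depend on $A$.

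*Step 1: $\operatorname{vol}(U)\ge\delta_1$ for a constant $\delta_1>0$.* For a small constant $\gamma_0$, w.o.p. $|X|\le2n$ and no ball of radius $3\gamma_0$ contains more than $\delta n/2$ points of $X$. Then $A$ has $\gtrsim n^2$ pairs at distance at least $3\gamma_0$.

For $z\in Q$, let $F_z$ be the graph on $X\setminus B(z,\gamma_0)$ whose edges are the pairs $\{x,y\}$ with $z\in\mathcal I_{\varepsilon/2}(x,y)$. By Lemma 3(iv), each of the above pairs is an edge of $F_z$ for a set of points $z\in Q$ of volume $\gtrsim p$. Writing $e_A(z)$ for the number of edges of $F_z$ inside $A$, we get
$$\int_Qe_A(z)\,dz\gtrsim n^2p.\tag{8}$$

Each $F_z$ is a subgraph of the analogous graph defined at a point of $\mathcal Z$ with the parameters $\gamma_0/2$ and $\varepsilon$. By (2) and Lemma 3(iii), the latter graph has a vertex of degree at least $D$ with probability at most $n(Cnp)^D$. It has a matching of size $j$ with probability at most $(Cn^2p)^j/j!$.

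Choose a large constant $D$, and $j=\lceil6Cn^2p\rceil$. With probability $1-O(n^{-K})$, every $F_z$ then has maximum degree less than $D$ and at most $2Dj\lesssim n^2p$ edges. For $z\notin U$ we also have $e_A(z)\le2Dk=o(n^2p)$. The claim follows from (8).

*Step 2: rich points belong to $U$.* Call $z\in Q$ *$\gamma$-rich* if the pairs $(x,y)\in U^2$ with $\|x-z\|,\|y-z\|\ge\gamma$ and $z\in\mathcal I_{\varepsilon/2}(x,y)$ have volume at least $\gamma p$. We show that for every fixed $\gamma>0$, w.o.p. and for all $A$, every $\gamma$-rich point lies in $U$.

For a finite set $S$, let $U(S)=Q\cap\bigcup_{x,y\in S}\mathcal I_\varepsilon(x,y)$. There is $S\subseteq A$ with
$$|S|\le k,\qquad U\subseteq U(S).\tag{9}$$
To see this, keep each point of $A$ with probability $k/(4n)$. With probability at least $1/2$, at most $k$ points are kept. For a given point of $U$, none of its $k$ pairs is kept with probability at most $\exp(-n^{1/4}/16)$. A union bound over an $(\varepsilon/8)$-net of $U$ of polynomial size proves (9).

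For a fixed finite $S\subseteq Q$ and $z'\in\mathcal Z$, let $G(S,z')$ be the set of pairs $(x,y)\in U(S)^2$ with $\|x-z'\|,\|y-z'\|\ge\gamma/2$ and $z'\in\mathcal I_{5\varepsilon/8}(x,y)$. Suppose that it has volume at least $\gamma p$.

Classify its pairs by the index and sign of a largest coordinate of $x-z'$ in absolute value, and keep a class of largest volume. By Lemma 3(i), the points $x$ and the points $y$ of this class lie in two half-spaces at positive distance. Its sections have weight $\lesssim np\le1$ by Lemma 3(iii). By Lemma 1, $X$ contains no pair of $G(S,z')$ with probability at most $\exp(-cn^2p)$, for a constant $c>0$.

Now consider triples $(z',S,S')$ with $S\subseteq S'\subseteq X$ and $|S'|\le3k$, such that $G(S,z')$ has volume at least $\gamma p$ but contains no pair from $X\setminus S'$. By (2), their expected number is at most
$$|\mathcal Z|\sum_{i\le3k}(2n)^i\exp(-cn^2p).$$
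So w.o.p. there is no such triple.

Let $z$ be $\gamma$-rich, let $S$ satisfy (9), and let $z'\in\mathcal Z$ be nearest to $z$. Then $G(S,z')$ has volume at least $\gamma p$. A maximal family of disjoint pairs of points of $X$ in $G(S,z')$ has at least $k$ members, since otherwise its points together with $S$ would form a set $S'$ as above. These pairs lie in $X\cap U(S)\subseteq A$, and $z$ has excess at most $3\varepsilon/4$ for each of them. Hence $z\in U$.

*Step 3: $U$ contains a ball.* Let $\mathcal V$ be the compact set of tuples $(v_0,\dots,v_d)\in Q^{d+1}$ in which every point has distance at least $\delta_2$ from $\partial Q$ and from the affine hull of its predecessors. For a small constant $\delta_2>0$, choosing the points one after another shows that
$$\operatorname{vol}(\mathcal V\cap U^{d+1})\ge(\delta_1/2)^{d+1}.$$
Cover $\mathcal V$ by finitely many products $\prod_jB(v_j,\sigma)$, where $\sigma=\sigma(v)$ is as in Lemma 4. The cover does not depend on $n$ or $A$. For one of its members, all the sets $U\cap B(v_j,\sigma)$ have volume $\gtrsim1$.

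Run the walk of Lemma 4 with independent points $y_j$ that are uniform in these sets. Let $f_j$ be the density of $Z_j$. The $y_j$ have bounded densities and $\tau_j\ge1/3$, so $f_j\lesssim1$.

Let $s_j$ be the essential supremum of $f_j$ outside $U$. Then $s_0=0$. Fix $\gamma\le\sigma$. By Step 2, no point outside $U$ is $\gamma$-rich. By Lemma 4(i) and (ii), the event $Z_{j-1}\in U$ therefore contributes at most $C\gamma$ to $f_j$ outside $U$, where $C$ is independent of $\gamma$. The event $Z_{j-1}\notin U$ contributes at most $3^ds_{j-1}$, because $1-\tau_j\ge1/3$.

It follows that $s_d\le C'\gamma$, with $C'$ independent of $\gamma$. For a small constant $\gamma$, this is less than the lower bound of Lemma 4(iii). Thus almost every point of $B(o(v),\sigma)$ lies in $U$. As $U$ is closed, the whole ball does. ∎

We are now in a position to prove the lower bound. Note that $0<\beta_d<1/14$ for $d\ge16$.

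**Theorem 10.** *Let $d\ge16$, and fix $0<\beta<\beta_d$, $0<\kappa<1/d$ and $\delta>0$. If $m\le n^\beta$, then w.h.p. the following holds for all $\theta\ge n^{-\kappa}$, all $\varepsilon\ge0$ and all $F\subseteq E$:*
$$|\rho_{\theta,\varepsilon}(F)|\le\delta n\qquad\text{or}\qquad|X\setminus\rho_{\theta,\varepsilon}(F)|\le\delta n .$$
*In particular, for every fixed target $T$, w.h.p. all these hulls have error at least $\min(\operatorname{vol}T,\,1-\operatorname{vol}T)-2\delta$.*

*Proof.* Choose $\beta'\in(\beta,\beta_d)$ and put $\alpha=2(1+\beta')/(d-1)$. By (1), $\alpha<\alpha_d$. We may assume $\theta\le\sqrt d$. Let $s\le1$ be the power of two with $s\sqrt d\le\theta<2s\sqrt d$, and put
$$n_s=ns^d\gtrsim n^{1-\kappa d},\qquad\varepsilon_s=s\,n_s^{-\alpha}.$$
There are $O(\log n)$ possible values of $s$, and the events below depend on $(\theta,\varepsilon,F)$ only through $s$. Partition $Q$ into $s^{-d}$ *cells* of side $s$.

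*Case 1: $\varepsilon\le\varepsilon_s$.* By monotonicity it suffices to bound the hull of $E$ for the parameters $2s\sqrt d$ and $\varepsilon_s$. Let $k=\lceil n_s^\beta\rceil$. Since $ms^d\le k$, w.o.p. every cell contains at most $2k$ examples. Condition on such a set $E$.

Build the hull by processing one pair at a time, revealing $X\setminus E$ only in the unexplored part of its interval. Stop early if some cell contains more than $3k$ points of the hull.

A fixed cell meets $O(k^2)$ processed intervals, since their endpoints lie in $O(1)$ nearby cells. Given the past, the number of points found in this cell in one step is Poisson distributed. By Lemma 3(ii), its mean is
$$\lesssim ns^{(d+1)/2}\varepsilon_s^{(d-1)/2}=n_s^{-\beta'}.$$
These means therefore sum to at most a deterministic number $\lambda\lesssim k^2n_s^{-\beta'}=o(k)$.

A Poisson variable $P$ satisfies $\mathbb E2^P=e^{\mathbb EP}$. By successive conditioning, the total number $Y$ of points found in the cell satisfies $\mathbb E2^Y\le e^\lambda$. Hence $\Pr[Y>k]\le e^\lambda2^{-k}$, and w.o.p. the process does not stop early. The hull then has at most $3ks^{-d}=o(n)$ points.

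*Case 2: $\varepsilon>\varepsilon_s$.* Consider all cubes of side $s$ in $Q$ with corners in $(s/2)\mathbb Z^d$. Over all values of $s$ there are $O(n)$ of them. Rescaling such a cube to $Q$ turns the intensity into $n_s$ and $\varepsilon_s$ into $n_s^{-\alpha}$.

Apply Proposition 9 to every cube, with the exponent $\beta'$ and with $K>1/(1-\kappa d)$, and let $r$ be the resulting radius. Apply Proposition 7 to every cube, with
$$R=\min(r/2,\ 1/12,\ \delta/(8d)).$$
W.h.p. all their conclusions hold. Call the concentric cube of side $(1-4R)s$ the *core* of a cube.

Let $A$ be a $(\theta,\varepsilon)$-convex set with $|A|>\delta n$. Each cube has diameter at most $\theta$, so the part of $A$ in a cube is $(\infty,\varepsilon_s)$-convex there. Some cell contains at least $\delta n_s$ points of $A$. By the two propositions, $A$ contains all points of $X$ in its core.

If a cube is shifted by $s/2$ along an axis, the shifted cube contains a ball of radius $2Rs$ from the original core. Repeated use of Proposition 7 thus shows that $A$ contains all points of $X$ in all cores. The rest of $Q$ has volume at most $4dR\le\delta/2$, and w.o.p. it contains at most $\delta n$ points. ∎

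### 6.2 A Matching Upper Bound

We first show that the hull fills a region once $mnp$ is polynomially large.

**Lemma 11.** *Fix $0\le\beta'<\beta<1$. Let $E$ and $X'$ be independent Poisson processes on $Q$ with intensities $m\asymp n^\beta$ and $\asymp n$, respectively. Let $\varepsilon$ satisfy $np\asymp n^{-\beta'}$. Then w.h.p. the cube $Q'=[\frac14,\frac34]^d$ is covered by the intervals $\mathcal I_\varepsilon(x,y)$ with $x,y\in\rho_{\infty,\varepsilon}(E)$, where the hull is taken in $E\cup X'$.*

*Proof.* Put $\eta=(\beta-\beta')/4$. Call a set *spread* if no line has more than $n^\eta$ of its points within distance $3\sqrt{d\varepsilon}$. Inside $Q$, each such tube lies in one of polynomially many tubes of volume $O(p)$. Since $np\lesssim1$, w.o.p. $E\cup X'$ is spread.

Let $S\subseteq Q$ be spread and let $z\in Q'\setminus S$. Among the unit vectors pointing from the points of $S$ to $z$, we can greedily select at least $|S|n^{-\eta}$ with pairwise distances greater than $3\sqrt\varepsilon$. For the selected vectors $u$, the cones
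$$\{z+bv:\ 0<b\le1/4,\ \|v\|=1,\ \|v-u\|\le\sqrt\varepsilon\}$$
are disjoint subsets of $Q$ of volume $\gtrsim p$. By Lemma 3(i), each point $y$ of these cones satisfies $z\in\mathcal I_{\varepsilon/2}(x,y)$ for some $x\in S$.

Split $E$ and $X'$ into a large constant number of independent parts $E_j$ and $X_j$. Suppose that $S$ is a spread subset of the hull determined by the parts with indices below $j$. Put
$$V=Q'\cap\bigcup_{x\in S,\ y\in E_j}\mathcal I_{\varepsilon/2}(x,y).$$
Given $S$, every $z\in Q'\setminus S$ satisfies
$$\Pr[z\notin V]\le\exp(-c\,m|S|p\,n^{-\eta})\tag{10}$$
for a constant $c>0$.

Let $s^*=\lceil n^{1-3\eta}\rceil$, so that $ms^*pn^{-\eta}\asymp1$. If $1\le|S|\le s^*$, then (10) gives $\mathbb E\operatorname{vol}(V)\gtrsim m|S|pn^{-\eta}$. One point of $E_j$ adds volume $\lesssim|S|p$ to $V$. By the Poincaré inequality, the variance of $\operatorname{vol}(V)$ is $\lesssim m(|S|p)^2$.

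As $m\gtrsim n^{4\eta}$, Chebyshev's inequality shows that w.h.p. $\operatorname{vol}(V)$ is at least half its mean. Then $n\operatorname{vol}(V)\gtrsim n^{3\eta}|S|$. So w.h.p. $X_j\cap V$ is a subset of the hull with at least $n^{2\eta}|S|$ points.

Start with one point of $E_0$ and iterate, truncating $S$ to $s^*$ points when necessary. After a bounded number of rounds we obtain a spread subset of the hull with at least $n^{2\eta}s^*$ points. In one further round, without truncation, the bound in (10) is $\exp(-\Omega(n^{2\eta}))$. Hence w.h.p. $V$ contains a fixed $(\varepsilon/4)$-net of $Q'$ of polynomial size, and the lemma follows. ∎

**Theorem 12.** *Fix $\theta>0$ and a $\theta$-target $T$. Suppose that either*

*(i) $d\ge16$ and $m\ge n^\beta$ for a fixed $\beta\in(\beta_d,1)$, or*

*(ii) $d\le15$ and $m\to\infty$, arbitrarily slowly.*

*Then there is $\alpha$, depending only on $d$ and in case (i) on $\beta$, such that for $\varepsilon=n^{-\alpha}$ the error of $\rho_{\theta,\varepsilon}(E^+)$ tends to zero in probability.*

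*Proof.* In both cases we choose $\alpha>\alpha_d$. By Theorem 8(i), the hull then has $o(n)$ points outside $T$, in probability. Compact subsets of the interior of $T$ exhaust its volume. It therefore suffices to show that every interior point $o$ of $T$ has a fixed neighborhood in which w.h.p. all points of $X$ belong to the hull.

In case (i), we may assume $m=n^\beta$ by thinning. Choose $\beta'\in(\beta_d,\beta)$ and put $\alpha=2(1+\beta')/(d-1)$. Apply Lemma 11, after rescaling, to a cube in $T$ with center $o$ and diameter at most $\theta$.

In case (ii), we may assume $m\le n/2$. Since $\beta_d<0$, we can choose $\alpha$ with $\alpha_d<\alpha<2/(d-1)$. Then $np=n^{3\beta}$ for some $\beta\in(0,1/3)$.

Take an affinely independent tuple $v$ with $o(v)=o$ inside an open ball in $T$ of diameter less than $\theta$, and take a small $\sigma$. W.h.p. each ball $B(v_j,\sigma)$ contains a positive example $y_j$. Condition on these points. Split $X\setminus E$ into two independent halves. Split the first half further into $d\lceil n^{2\beta}\rceil$ independent processes of intensity $\asymp n^{1-2\beta}=n^\beta/p$.

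By Lemma 4(ii), each of these processes can be thinned so that its intensity is $cn^\beta$ times the transition density of a given step of the walk, for a constant $c>0$. The thinned process is non-empty w.o.p., and a uniformly chosen point of it has that transition density. Thus $d$ of the processes simulate one walk, which stays in the hull by Lemma 4(i).

Up to an event of probability $o(1)$, the hull therefore contains $\lceil n^{2\beta}\rceil$ independent copies of $Z_d$. By Lemma 4(iii) and rejection sampling, these copies w.h.p. contain a Poisson process of intensity $n^\beta$ on a fixed small cube with center $o$. This process is independent of the second half of $X\setminus E$. Apply Lemma 11 to these two processes, with $\beta'=0$ and the smaller tolerance $n^{-2/(d-1)}$. ∎

In low dimensions the learner does not need to know $\alpha$. It can follow the principle of Stadtländer et al. (2021) and return the largest consistent hull.

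**Corollary 13.** *Let $d\le15$. For every $\theta$-target $T$ and $\delta>0$ there is a constant $m$ with the following property. For all large $n$, the largest of the hulls $\rho_{\theta,\varepsilon}(E^+)$, $0\le\varepsilon\le\theta$, that avoids $E^-$ has error at most $\delta$ with probability at least $1-\delta$.*

*Proof.* In the proof of Theorem 12(ii), the assumption $m\to\infty$ served only to place an example in each of finitely many fixed balls. So for a large constant $m$, the hull for $\varepsilon=n^{-\alpha}$ misses at most $\delta n/2$ points of $X\cap T$ with probability at least $1-\delta/2$.

The chain of hulls is determined by $X$ and $E^+$. Given these, each point of $X\setminus T$ belongs to $E^-$ independently with probability $m/n$. The hull above has $o(n)$ points outside $T$, so w.h.p. it avoids $E^-$ and is contained in the returned hull. The first member of the chain with more than $\delta n/2$ points outside $T$, if there is one, avoids $E^-$ with probability at most $e^{-\delta m/2}$. ∎

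## 7 Concluding Remarks

The tolerance extends the hull method to random point clouds with a bounded number of examples exactly in the dimensions $d\le15$. In higher dimensions, adding unlabeled points while keeping the number of examples fixed eventually makes every hull uninformative. The effect is asymptotic: $\beta_{16}=1/494$, and $\beta_d\to1/14$ as $d\to\infty$. The lower bound concerns hulls of the examples. It does not restrict other learners, such as the nearest neighbor rule.

Three questions remain open. First, we have determined the exponent of the critical tolerance, but not the behavior of the hull at $\varepsilon=n^{-\alpha_d+o(1)}$. Second, Theorem 10 does not cover $\theta=n^{-1/d+o(1)}$, where the process resembles continuum percolation. Third, Step 1 of Lemma 6 uses that an additive tolerance permits a large change of direction close to an endpoint of an interval. A relaxation whose intervals are narrower at their ends may have a higher critical dimension, or none.

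## Appendix

*Proof of Lemma 1.* We use Janson's inequality in the following form (Janson, Łuczak and Ruciński, 2000, Theorem 2.18). Select the elements of a finite set independently, and let $Y$ count the members of a given family of subsets that are selected entirely. Then
$$\Pr[Y=0]\le\exp\big(-(\mathbb EY)^2/\bar\Delta\big).$$
Here $\bar\Delta$ is the sum, over all ordered pairs of intersecting and possibly equal members, of the probability that both are selected.

Partition $Q$ into dyadic cubes so small that none of them meets two of the sets $U_i$. Select the cubes that meet $X$. Take as the family those $k$-tuples of cubes in whose product $G$ has relative volume at least $1/2$, and let $G'$ be the union of these products.

Every section of $G'$ has weight at most $2\Delta$. Two members of the family can share a cube only in the same position, and there are fewer than $2^k\le8$ non-empty sets of positions. Hence $\bar\Delta\le16\Delta\,\mathbb EY$. Together with (2), this gives
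$$\Pr[X^k\cap G=\emptyset]\le\exp\big(-\mathbb EY/(16\Delta)\big)+n^k\operatorname{vol}(G'\setminus G).$$
Keep $n$ fixed and let the side of the cubes tend to zero. By the Lebesgue differentiation theorem, $\operatorname{vol}(G\triangle G')\to0$, and therefore $\mathbb EY\to\mu$. ∎
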